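# A tomography experiment that defeats every dilution of the RρR algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The diluted $R\rho R$ algorithm has one adjustable parameter per iteration. We construct experiments for which no choice of these parameters works. In each dimension $d\ge4$ we give a nearly pure state and an informationally complete measurement with a continuum of outcomes. Given the exact outcome distribution, iterations started near the maximally mixed state stay at trace distance almost $(d-3)/(d-2)$ from the true state for every sequence of dilution parameters, although the likelihood rises in each step. Given $N$ independent samples, the same error persists for $N^\alpha$ iterations with probability tending to one, where any $\alpha<1/2$ can be prescribed. The measurement is built for this purpose and has very low efficiency.

## I. Introduction.

Quantum tomography estimates a density matrix from measurements on many copies of a system. The maximum-likelihood estimate [1] is usually computed iteratively. A popular choice is the $R\rho R$ algorithm [2], which multiplies the current state on both sides by the gradient $R$ of the log-likelihood.

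Řeháček, Hradil, Knill and Lvovsky [3] found that this iteration can cycle, and replaced $R$ by $I+\epsilon R$. They proved that a small $\epsilon$ increases the likelihood, and proposed line-search, adaptive and random rules for choosing it. They also described a failure that they could not exclude for fixed $\epsilon$: the likelihood keeps rising, yet the iterates never approach its maximum.

Gonçalves *et al.* [4] showed that, with an Armijo rule, all limit points satisfy $R\rho=\rho$. Oberender [5] pointed out that this equation has nonoptimal solutions, and proved convergence to such solutions from initial states of too low a rank. Lin, Cheng and Li [6] noted that the iteration complexity of the diluted algorithm was unknown. For the different update $\rho\mapsto\mathcal N[\exp(\log\rho+\log R)]$, where $\mathcal N$ normalizes the trace, they proved that the average of $k$ iterates has log-likelihood error at most $(\log d)/k$ per sample, whatever the number of samples.

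Several results suggest that a full-rank start should be safe. For a twice continuously differentiable convex objective, factorized gradient flow from a random start almost surely avoids nonoptimal limits [7]. For linear objectives, the related Reimpell–Werner iteration converges to an optimum from every positive definite start [8]. Sidajaya *et al.* [9] report numerical convergence of $\rho\mapsto\sqrt R\rho\sqrt R$ to the true state on exact data.

In this paper we construct one experiment on which the stagnation described in Ref. [3] occurs, with exact data, for *all* sequences of dilution parameters and an *open set* of initial states. On typical finite samples from the same experiment, every sequence needs $N^\alpha$ iterations to reach a fixed accuracy, for a prescribed $\alpha<1/2$. Thus no rule for choosing $\epsilon$, even a randomized one or one that knows the answer, has a guarantee like that of Ref. [6].

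The construction uses the classical idea of stabilizing an unstable linear system by periodic modulation [10]. It is also known that saddles of insufficiently smooth functions can attract open sets [11]. Our task is to produce both effects with a concave tomographic likelihood and the standard initial state.

## II. The diluted algorithm and the lower bound.

We label each outcome of a positive-operator-valued measure (POVM) by its operator $E\ge0$, whose normalization is irrelevant. The data are a probability distribution $f$ on these operators, either exact or empirical. Put

$$L(\rho)=\int\log\operatorname{Tr}(E\rho)\,df,\qquad R(\rho)=\int\frac{E}{\operatorname{Tr}(E\rho)}\,df .$$

The diluted iteration is

$$\rho^{(k+1)}=\mathcal N\big[(I+\epsilon_kR)\,\rho^{(k)}\,(I+\epsilon_kR)\big],\qquad R=R(\rho^{(k)}).\tag{1}$$

We allow $\epsilon_k\in(0,\infty]$, with $\infty$ denoting the undiluted step.

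**Theorem.** *Let $d\ge4$ and $\eta,\alpha\in(0,1/2)$. There exist an informationally complete POVM on $\mathbb C^d$ with a continuum of outcomes, a state $\sigma$ with an eigenvalue at least $1-\eta$, a state $\rho_*$ of rank $d-2$, and a neighborhood $U$ of $I/d$ with the following properties.*

*(a) Let $f$ be the exact outcome distribution of $\sigma$. For every $\rho^{(0)}\in U$, every sequence $(\epsilon_k)$ and every $k$,*

$$\tfrac12\|\rho^{(k)}-\sigma\|_1\ \ge\ \frac{d-3}{d-2}-\eta .\tag{2}$$

*The likelihood strictly increases in each step. If $\sum_k\min(\epsilon_k,1)=\infty$, then $\rho^{(k)}\to\rho_*$.*

*(b) Let $f$ be the empirical distribution of $N$ independent measurements of $\sigma$. With probability tending to one as $N\to\infty$, inequality (2) holds simultaneously for all $\rho^{(0)}\in U$, all sequences $(\epsilon_k)$ and all $k\le N^\alpha$, and $L(\rho^{(k)})$ is below its maximum by at least a positive constant independent of $N$. The maximum-likelihood estimate itself converges to $\sigma$ in probability.*

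We begin with two reductions.

First, we may design $f$ and find the experiment afterwards. Suppose that $f$ is supported on a compact set of nonzero positive operators, and that every set of full measure spans the Hermitian matrices. Then $L$ is upper semicontinuous, and strictly concave where it is finite, so it has a unique maximizer $\sigma$. Differentiating from $\sigma$ toward an arbitrary state, with monotone convergence, gives $R(\sigma)\le I$. The elements $E\,df/\operatorname{Tr}(E\sigma)$, together with $I-R(\sigma)$, therefore form an informationally complete POVM. In the state $\sigma$ the last element has probability zero, and the outcome distribution is exactly $f$.

Second, we can make all steps short. Given a finite measure $w$ of total mass $|w|$, let

$$f=\kappa w+(1-\kappa|w|)\delta_I ,$$

where the outcome $I$ carries no information and $\kappa>0$ is small. The maximizer $\sigma$ does not depend on $\kappa$.

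From now on, unless stated otherwise, we normalize iterates by $\rho_{00}=1$ and write $n=\operatorname{Tr}\rho$. With $G=\int E/\operatorname{Tr}(E\rho)\,dw$, we have $R=(1-\kappa|w|)I+\kappa nG$. Up to normalization, Eq. (1) becomes

$$\rho\mapsto(I+\tau G)\rho(I+\tau G),\qquad \tau=\frac{\kappa n\epsilon}{1+\epsilon(1-\kappa|w|)}\le\frac{\kappa n}{1-\kappa|w|}.\tag{3}$$

This is a step of length $\tau$ for the flow

$$\dot\rho=G\rho+\rho G-2\operatorname{Re}(G\rho)_{00}\,\rho .\tag{4}$$

We shall trap this flow with enough margin to allow for finite steps and sampling errors.

## III. The "trapping" measurement.

The state will drift along a curve of matrices of rank $d-2$ toward a nonoptimal stationary point. Its two small eigenvalues would normally let it escape. We add rare outcomes that hardly affect the drift but make $R$ oscillate on the corresponding two-dimensional subspace. This oscillation drives both eigenvalues to zero.

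Fix an even $p\ge2$ with $(p-1)/(2p+6)>\alpha$, and fix $0<a\le1/8$ with

$$\frac1{d-2-4a}<\frac1{d-2}+\frac\eta2 .\tag{5}$$

Put $x_0=d-3$ and $z_*=x_0-3a$. We then choose, in this order, a small $\ell$, large $\Gamma$ and $\lambda$, a small $\mu$, and a large $K$. Set $m=(p+1)\ell\le1$.

In this section and Appendices A and B, constants and the symbols $O,o$ refer to $\mu\to0$ with the earlier parameters fixed. They are uniform in the state variables. The norm $\|\cdot\|$ is the Hilbert–Schmidt norm.

### Outcomes and equations of motion

Let $X$ project onto the orthogonal complement of $|0\rangle,|1\rangle,|2\rangle$. Let $\mathcal A$ be the space of direct sums of a real symmetric $3\times3$ matrix and a real multiple of $X$. Parametrize states in $\mathcal A$ by $x\ge0$, $Z\in\mathbb R^2$ and a $2\times2$ matrix $B\ge0$:

$$\rho=\begin{pmatrix}1&\sqrt\mu\,Z^T\\ \sqrt\mu\,Z&\mu(ZZ^T+B)\end{pmatrix}\oplus\frac{x}{d-3}X .$$

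The maximally mixed state has $x=x_0$, $Z=0$ and $B=I/\mu$. Write $e_1=(1,0)^T$.

The measure $w$ consists of five groups of outcomes.

1. The operator $I-\Lambda/\lambda$ has weight $\lambda$. Here $\Lambda=|1\rangle\langle1|+\lambda|2\rangle\langle2|$, which we also regard as a $2\times2$ matrix.
2. Each of $I\pm Y_1/2$ and $I\pm Y_2/2$ has weight $\mu^{-2}$. Here $Y_1=|0\rangle\langle1|+|1\rangle\langle0|-2\sqrt\mu X$ and $Y_2=|0\rangle\langle2|+|2\rangle\langle0|$.
3. For the three vectors $\beta_0=e_1$ and $\beta_\pm=(1,\pm\sqrt\lambda)^T$, and for $\zeta\in\mathbb C$, let $\phi=(-z_*-\zeta,\ \beta/\sqrt\mu)\in\mathbb C^3$. The entrywise real part of $|\phi\rangle\langle\phi|$ has weight $\mu\,d\nu_\beta(\zeta)$. The measures $\nu_\beta$ are specified below.
4. The operator $|0\rangle\langle0|$ has weight $\mu(m-\sum_\beta|\nu_\beta|)$.
5. Each $I\pm T_j/2$ has weight $K$, where $(T_j)$ is an orthonormal basis of the complement $\mathcal A^\perp$ in the Hermitian matrices.

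For $\rho\in\mathcal A$, group 5 adds only a multiple of $I$ to $G$. Hence the flow preserves $\mathcal A$ and is independent of $K$ there.

For group 3, $\operatorname{Tr}(E\rho)=|\xi-\zeta|^2+b$, where $\xi=\beta\cdot Z-z_*$ and $b=\beta^TB\beta$. Define

$$F_\beta=\int\frac{\operatorname{Re}(\xi-\zeta)\,d\nu_\beta}{|\xi-\zeta|^2+b},\qquad V_\beta=\int\frac{d\nu_\beta}{|\xi-\zeta|^2+b},\tag{6}$$

and put $\mathbf F=\sum F_\beta\beta$ and $\mathbf V=\sum V_\beta\beta\beta^T$. For groups 1 and 2, put

$$n_\Lambda=\operatorname{Tr}[(I-\Lambda/\lambda)\rho],\qquad y=Z-xe_1,\qquad r_i=\frac{\mu^{-2}y_i}{n^2-\mu y_i^2}.$$

Adding the contributions gives, up to a multiple of $I$,

$$G=\begin{pmatrix}\mu(g-\mathbf b\cdot Z)&\sqrt\mu\,\mathbf b^T\\ \sqrt\mu\,\mathbf b&\mathbf V-\Lambda/n_\Lambda\end{pmatrix}\oplus2\mu r_1X,$$

where

$$\mathbf b=\mathbf F-\mathbf VZ-r,\qquad g=m-Z\cdot(\mathbf F+r)-\operatorname{Tr}(\mathbf VB).$$

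Equation (4) now reads

$$\begin{aligned}\dot x&=2\mu x(2r_1-g),\\ \dot Z&=\mathbf F-r-\Lambda Z/n_\Lambda-\mu gZ+\mu B\mathbf b,\\ \dot B&=MB+BM^T,\qquad M=\mathbf V-\Lambda/n_\Lambda-\mu(Z\mathbf b^T+gI).\end{aligned}\tag{7}$$

### A flat stationary point

We first find the force $\mathbf F=Fe_1$ that would hold a state with $B=0$ and $Z=ze_1$ at rest. The conditions on $(F,r_1,x)$ are

$$2r_1=m-z(F+r_1),\qquad F-r_1=\frac z{n_\Lambda}+2\mu r_1z,\qquad z-x=\mu^2r_1[n^2-\mu(z-x)^2].$$

At $\mu=0$ they have a nondegenerate solution with $x=z$ and

$$F=\frac m{2(1+z)}+\frac{z(2+z)}{2(1+z)^2}\in\left(\tfrac14,1\right)\qquad(\tfrac12\le z\le d).$$

The implicit function theorem gives solutions $F_*(z)$, $r_*(z)$ and $x=\chi(z)=z+O(\mu^2)$, smooth in $(z,\mu)$.

Let $P(s)$ be the Taylor polynomial of degree $p$, at $s=0$, of

$$\exp\Big(\ell^{-1}\int_0^sF_*(z_*+s')\,ds'\Big).$$

Place in $\nu_{\beta_0}$ an atom of mass $\ell$ at each root $\zeta_i$ of $P$, counted with multiplicity. At $\xi=s$ and $b=0$, these atoms contribute $\ell P'/P$ to $F_{\beta_0}$ and $V_P(s)=\ell\sum_i|s-\zeta_i|^{-2}$ to $V_{\beta_0}$. We claim that, for small $\ell$,

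$$\Delta(s):=F_*(z_*+s)-\ell P'(s)/P(s)\asymp s^p\qquad(0<s\le4a).\tag{8}$$

By construction, $\Delta=O(s^p)$ at zero. Take $\mu=0$ and substitute $s=\ell h/F_*(z_*)$. As $\ell\to0$, the polynomial $P$ tends to $P_0(h)=\sum_{j\le p}h^j/j!$, which has no real zero because $p$ is even. Thus $P$ has positive coefficients and nonreal roots of size $O(\ell)$.

On $0\le h\le4p$, the function $\Delta/F_*(z_*)$ tends with all derivatives to $h^p/(p!P_0(h))$. For $h\ge4p$, we have $\ell P'/P\le p\ell/s<1/4<F_*$. This proves (8) at $\mu=0$, and it persists for small $\mu$ by smoothness.

We take $\ell$ small enough that also $|\zeta_i|<1/8$ and $V_P<1/(4d)$ on $[a,\infty)$. One more smallness condition on $\ell$ appears in Appendix D. We then fix $\Gamma>2+\sup_{\mathbb R}V_P$, uniformly for small $\mu$.

### The modulation

We need smooth periodic real symmetric $2\times2$ matrices $H(u)$ and $Q(u)>0$ satisfying

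$$H_{11}=\Gamma,\qquad Q'+QH+HQ=-2\Gamma Q.\tag{9}$$

Thus $H$ always has a positive eigenvalue, yet it generates a contracting evolution. To construct these matrices, let

$$\Sigma=\frac13\begin{pmatrix}\sin u&1+\cos u\\1+\cos u&-\sin u\end{pmatrix},\qquad H_0=-\frac{\sin u}{14-4\cos u}(I-\Sigma)-\frac{\Sigma'}2 .$$

Since $\Sigma^2=\frac29(1+\cos u)I$, the matrix $Q_0=I+\Sigma$ is positive definite and obeys $Q_0'+Q_0H_0+H_0Q_0=0$. The mean of $(H_0)_{11}$ equals the mean of $\sin^2u/(42-12\cos u)$. Call it $2\Gamma_0>0$.

Choose a periodic $\varphi$ with $\varphi'=(H_0)_{11}-2\Gamma_0$. Then $H=H_0-(\varphi'+\Gamma_0)I$ and $Q=e^{2\varphi}Q_0$ satisfy (9) with $\Gamma_0$ in place of $\Gamma$. Rescaling $u$ and $H$ by $\Gamma/\Gamma_0$ gives (9).

The position of the state will supply the phase of the modulation. For $0<s\le4a$, define

$$u(s)=\int_s^{4a}\frac{ds'}{4\mu(z_*+s')(1+z_*+s')\Delta(s')},$$

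$$W(s)=H(u(s))-V_P(s)e_1e_1^T+\frac\Lambda{1+z_*+s}.$$

We can write $W=\sum_\beta\gamma_\beta\beta\beta^T$, with

$$\gamma_\pm=\tfrac12\big(W_{22}/\lambda\pm W_{12}/\sqrt\lambda\big),\qquad\gamma_0=W_{11}-W_{22}/\lambda .$$

Because $W_{11}>2$ and $W_{22}/\lambda\to1/(1+z_*+s)$, a large $\lambda$ makes all three coefficients positive. They are $O(1)$, with derivatives $O(\mu^{-1}s^{-p})$.

Put $\omega(s)=\mu^2s^{p+1}$. In Appendix A we construct positive measures $\tilde\nu_\beta$ of mass $O(\mu^2)$ whose contributions $\tilde F_\beta,\tilde V_\beta$ to (6) satisfy, for $|Z|\le3d$,

$$\begin{aligned}&\tilde V_\beta=O(1)&&\text{always},\\&\tilde V_\beta=o(1)&&\text{if }\xi\ge a+\sqrt\mu,\\&\tilde V_\beta=\gamma_\beta(\xi)+o(1)&&\text{if }0<\xi\le a-\sqrt\mu,\ \ b=O(\mu\,\omega(\xi)^2),\\&\tilde F_\beta=o(\xi^p)&&\text{if }0<\xi\le1,\ \ b=O(\mu\,\omega(\xi)^2).\end{aligned}\tag{10}$$

Adding them to the atoms completes $\nu_\beta$. The weight of group 4 is positive for small $\mu$.

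Groups 3 and 4 span the real symmetric $3\times3$ matrices, even after removal of a null set, because $\operatorname{Re}\zeta$ varies for each $\beta$. Group 5 supplies $I$ and $\mathcal A^\perp$. The spanning condition of Sec. II therefore holds.

### The trap

Define $s$ and $z=z_*+s$ by $x=\chi(z)$, and set

$$q=e_1+\frac{Z-ze_1}{\mu^2(1+z)^2\Delta(s)},\qquad\Phi=\frac{\operatorname{Tr}[Q(u(s))B]}{\mu\,\omega(s)^2}.$$

Consider the tube $0<s\le4a$, $|q|\le C_1$, $\Phi\le1$, for any fixed $C_1$. There $\xi=s+O(\mu^2s^p)$ for each $\beta$. From (8), (10) and the definition of $r$,

$$\mathbf F=(F_*-\Delta)e_1+o(\Delta),\qquad r=r_*e_1+\Delta\,(q-e_1)+o(\Delta).$$

Subtracting the rest conditions from (7) gives

$$\dot Z=-\Delta q+o(\Delta),\qquad\dot s=-4\mu z(1+z)\Delta\Big[1-\frac{2+z}{2+2z}q_1+o(1)\Big].$$

In particular, $\frac d{dt}\log\Delta=O(\mu)$. It follows that

$$|\dot u-1|\le|q|+o(1),\qquad\mu^2(1+z)^2\dot q=-q+o(1).\tag{11}$$

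Also, $M=O(1)$ throughout the tube. Since $\gamma_\beta(\xi)-\gamma_\beta(s)=O(\mu)$ for $s\le a$, Eq. (10) yields

$$\begin{aligned}&M+M^T\le-cI&&(s\ge a+2\sqrt\mu),\\&M=H(u)+o(1)&&(s\le a-2\sqrt\mu).\end{aligned}\tag{12}$$

In the second range, Eqs. (9) and (11) imply $\dot\Phi\le(-2\Gamma+C|q|+o(1))\Phi$, with $C$ depending only on $Q$. Choose $\theta\in(0,1/4]$ with $C\theta\le1$. For small $\mu$, the region

$$\mathcal T=\{0<s\le a-2\sqrt\mu,\ \ |q|\le\theta,\ \ \Phi\le1\}$$

then satisfies

$$|\dot u-1|\le\tfrac13,\qquad|\mu^2(1+z)^2\dot q+q|\le\tfrac\theta2,\qquad\dot\Phi\le-\Phi .\tag{13}$$

The flow cannot leave $\mathcal T$. Inside it, $u\to\infty$ and $s\to0$, so the state tends to the matrix with $x=\chi(z_*)$, $Z=z_*e_1$ and $B=0$. This matrix has rank $d-2$, and its normalization to unit trace is $\rho_*$.

Appendix B shows that the flow from the maximally mixed state enters the interior of $\mathcal T$. Along this orbit, $x>x_0-4a$ and $n\le2d$.

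## IV. Finite steps and finite data.

We now fix $\mu$ and let constants depend on it. Decompose a Hermitian matrix as $A=\bar A+A^\perp$, with $\bar A\in\mathcal A$ and $A^\perp\in\mathcal A^\perp$. If $\rho\ge0$, then $\bar\rho\ge0$, and we assign to $\rho$ the coordinates of $\bar\rho$. Let $S$ project onto the span of $(1,\sqrt\mu Z)$ and the range of $X$. Define

$$\mathcal R=\{\rho\ge0:\ \bar\rho\in\mathcal T,\ \ s\le s_1,\ \ \|\rho^\perp\|\le s^{p+2}\}.$$

Consider the step (3) with $G$ replaced by $G+D$, where $D$ is Hermitian and

$$\|D\|\le\delta,\qquad\|DS\|\le\delta s^p,\qquad\|D^\perp\|\le\delta s^{p+2}.\tag{14}$$

Appendix C proves the following statement. *For large $K$, and then sufficiently small $s_1,\delta,\tau_0$, every such step with $\tau\le\tau_0$ maps $\mathcal R$ into itself and increases $u$ by between $\tau/2$ and $2\tau$.*

The orbit $\rho(t)$ of the maximally mixed state is at an interior point of $\mathcal R$ at some finite time $T$. It is positive definite on $[0,T+1]$, and the vector field (4) is smooth near this segment. With $t_k=\sum_{j<k}\tau_j\le T+1$, Gronwall's inequality gives

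$$\|\rho^{(k)}-\rho(t_k)\|\le C\big(\|\rho^{(0)}-\rho(0)\|+\tau_0+\sup\|D\|\big).$$

Choose $U$ small, and decrease $\tau_0$ and $\delta$ if necessary. Provided that $\|D\|\le\delta$ near the segment, the iterates follow it until they enter $\mathcal R$. If $t_k$ never reaches $T$, they stay near the segment.

Both near the segment and in $\mathcal R$, we have $n\le3d$ and $x>x_0-4a$. Finally, choose $\kappa$ so small that (3) gives $\tau\le\tau_0$ whenever $n\le3d$.

### Exact data

Here $D=0$. The population of $|0\rangle$ in each iterate is $1/n\le1/(d-2-4a)$. Appendix D shows that $\sigma_{00}\ge1-\eta/2$. Together with (5), this proves (2). If $\sum\min(\epsilon_k,1)=\infty$, then $\sum\tau_k=\infty$, so $s\to0$ and the iterates converge to $\rho_*$.

To prove monotonicity, write a unit-trace iterate as $AA^\dagger$. Put $\Xi=(R-I)A$ and $A_h=A+h\Xi$, where $h=\epsilon/(1+\epsilon)\in[0,1]$. The log-likelihood of the next iterate is

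$$l(h)=\kappa\int\log\frac{\operatorname{Tr}(EA_hA_h^\dagger)}{\operatorname{Tr}(A_hA_h^\dagger)}\,dw,\qquad l'(0)=2\|\Xi\|^2 .$$

The Cauchy–Schwarz inequality gives

$$\Big|\frac{d^2}{dh^2}\log\operatorname{Tr}(EA_hA_h^\dagger)\Big|\le\frac{2\operatorname{Tr}(E\,\Xi\Xi^\dagger)}{\operatorname{Tr}(EA_hA_h^\dagger)} .$$

Every $h$ is an allowed step, so it leads to a state at which $G$ is bounded independently of $\kappa$. Also, $\operatorname{Tr}(A_hA_h^\dagger)\ge1$. Hence $|l''|\le C\kappa\|\Xi\|^2$.

The iterates are positive definite and nonoptimal, so $\Xi\ne0$. For small $\kappa$, therefore, $l'>0$ on $[0,1]$. This proves part (a).

### Sampled data

Let $\mathsf A=E/\operatorname{Tr}(E\rho)$ for a random outcome $E$. Sampling changes $G$ to $G+D$, where $\kappa D$ is the deviation of the sample mean of $\mathsf A$ from its expectation. Near the initial segment, $D\to0$ uniformly by the law of large numbers.

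Set $\delta_N=N^{-1/2}\log N$ and $s_N=\delta_N^{1/(p+3)}$. On $\mathcal R$ we have the following bounds.

- $\|\mathsf A\|\le Cs^{-2p-2}$, by Eq. (A1), and $\mathbb E\operatorname{Tr}\mathsf A\le C$, by Eq. (10).
- $\operatorname{Tr}(\mathsf AS)\le C$. For $E\in\mathcal A$ this follows from $\bar\rho\ge S/2$, and for group 5 the matrix $\mathsf A$ is bounded. Consequently $\|\mathsf AS\|^2\le C\|\mathsf A\|$.
- $\|\mathsf A^\perp\|\le C$, since only group 5 contributes.

Each of $s^{p+1}\mathsf A$, $\mathsf AS$ and $\mathsf A^\perp$ thus has norm at most $Cs^{-p-1}$ and second moment at most $C$. For $s\ge s_N$, Bernstein's inequality bounds the probability that an entry of its sample mean deviates by more than $\delta_N$ by

$$C\exp\Big(-\frac{cN\delta_N^2}{1+\delta_Ns_N^{-p-1}}\Big)\le Ce^{-c'\log^2N}.$$

On $\mathcal R\cap\{s\ge s_N\}$, the three matrices are Lipschitz in $\rho$, uniformly in $E$, with constants polynomial in $N$. A union bound over a net of polynomial size shows that, with probability tending to one,

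$$s^{p+1}\|D\|+\|DS\|+\|D^\perp\|\le C\delta_N\le Cs_Ns^{p+2}$$

throughout this set. For large $N$ this implies (14). The event does not depend on the initial state or on the dilution parameters.

On this event, an iterate can leave $\mathcal R$ only after $s$ has fallen below $s_N$. The phase $u$ is bounded at entry and grows by at most $2\tau_0$ per step. Since

$$u(s_N)\asymp s_N^{1-p}=\big(\sqrt N/\log N\big)^{(p-1)/(p+3)},$$

this takes more than $N^\alpha$ steps for large $N$. The remaining assertions of part (b) are proved in Appendix D. ∎

## V. Examples

First, consider the step-size rules of Refs. [3,4] on the exact data. Since $l$ is increasing, exact line search always selects the undiluted step, and no overshoot ever occurs. The changes in the state and in the likelihood tend to zero for every trial value of $\epsilon$. The termination test suggested in Ref. [3] therefore eventually accepts a wrong state. For two qubits, that state is at trace distance at least $1/2-\eta$ from the truth. Random values of $\epsilon$, and small random perturbations of the initial state, fail with probability one. By contrast, the certificate $L(\sigma)-L(\rho)\le\lambda_{\max}(R)-1$ of Ref. [12] remains valid, and its right side stays bounded away from zero.

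Second, consider the iteration $\rho\mapsto\sqrt R\rho\sqrt R$ of Ref. [9], started at $I/d$ with the exact data. For small enough $\kappa$, it too converges to $\rho_*$.

To see this, write $R=I+\kappa nG_1$, where $G_1=G-|w|I/n$. On $\mathcal R\cap\mathcal A$ we have $\|G_1S\|=O(s^p)$. Indeed, the velocities in (7) show that $GS$ is within $O(s^p)$ of a multiple of $S$, and $\operatorname{Tr}(G\rho)=|w|$ identifies that multiple to the same accuracy. Taylor's formula gives $\sqrt R\propto I+\tau(G+D)$, where $\tau\asymp\kappa$ and $D$ is $\kappa G_1^2$ times a bounded function of $G_1$. Thus $D\in\mathcal A$, conditions (14) hold for small $\kappa$, and Sec. IV applies.

For commuting operators this update coincides with that of Ref. [6]. The failure therefore comes from the way noncommuting factors are combined.

In summary, the choice of dilution parameters cannot ensure convergence on exact data, nor a convergence rate independent of the sample size, in any dimension $d\ge4$. We do not assert that the iteration fails to converge on any fixed finite data set. Our efficiency and likelihood gap are very small constants, and the example makes no prediction about standard Pauli or homodyne measurements. We do not settle whether the same behavior occurs for $d\le3$, or whether the exponent $1/2$ can be increased.

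## Appendix A: Outcomes that modulate without pushing

Fix $\beta$ and write $\gamma=\gamma_\beta$. On the curve $\zeta=s'+i\omega(s')$, $0<s'\le a$, place the measure

$$\pi^{-1}\gamma(s')\,\omega(s')\,ds'.$$

Its mass is $O(\mu^2)$, and so are its moments $M_j=\operatorname{Re}\int\zeta^{-j}$ for $1\le j\le p+1$.

On the circle $\zeta=\varrho e^{i\vartheta}$, where $\varrho=8d\sqrt{1+\lambda}$, add the positive measure

$$\Big(\mu^2+\sum_{j=1}^{p+1}2\varrho^j\big(|M_j|-M_j\cos j\vartheta\big)\Big)\frac{d\vartheta}{2\pi}.$$

The sum is $\tilde\nu_\beta$. It has mass $O(\mu^2)$, and $\operatorname{Re}\int\zeta^{-j}d\tilde\nu_\beta=0$ for $1\le j\le p+1$.

If $|Z|\le3d$, then $|\xi|\le\varrho/2$, so the circle contributes $O(\mu^2)$ to $\tilde V$. The part of the curve with $s'\notin[\xi/2,2\xi]$ also contributes $O(\mu^2)$, because $|\xi-s'|\ge s'/2$ there. For $\xi\le0$ this is the whole curve.

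On the remaining part, $\omega(s')\asymp\omega(\xi)$. After the substitution $s'=\xi+\omega(\xi)h$, the integrand is at most $C/(1+h^2)$. This proves the first line of (10). The second line follows because a mass $O(\mu^2)$ lies at distance at least $\sqrt\mu$ from $\xi$.

Under the conditions of the third line, the range of $h$ expands to $\mathbb R$, uniformly in $\xi$. For bounded $h$,

$$\omega(s')/\omega(\xi)=1+o(1),\qquad\gamma(s')-\gamma(\xi)=O(\mu),\qquad b/\omega(\xi)^2=O(\mu).$$

Hence the integrand is $\gamma(\xi)/[\pi(1+h^2)]+o(1)$. The bound $C/(1+h^2)$ controls the tails, which proves the third line.

For $0<\xi\le1$, the same division of the curve shows that

$$|\xi-\zeta|\ge c\big(|\xi-s'|+\omega(\xi)\big).\tag{A1}$$

At $b=0$, $\tilde F$ is the real part of the integral of

$$\frac1{\xi-\zeta}=-\sum_{j=1}^{p+1}\frac{\xi^{j-1}}{\zeta^j}+\frac{\xi^{p+1}}{\zeta^{p+1}(\xi-\zeta)} .$$

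The sum contributes zero. On the curve, $|\zeta|^{-p-1}d\tilde\nu_\beta\le C\mu^2ds'$. By (A1), the last term contributes at most

$$C\mu^2\xi^{p+1}\log(2/\omega(\xi))=o(\xi^p),$$

and this bound also covers the circle. Finally,

$$|\tilde F(\xi,b)-\tilde F(\xi,0)|\le\tfrac12\sqrt b\,\tilde V(\xi,0)=o(\xi^p).$$

This proves the fourth line.

## Appendix B: From the maximally mixed state to the trap

Follow the flow for $t\le\mu^{-1/2}$, as long as

$$|x-x_0|\le a,\qquad|Z|\le3d,\qquad\mu\operatorname{Tr}B\le3.\tag{B1}$$

Here $n\le2d$ and $\mathbf V=O(1)$. Also, $|F_\beta|^2\le|\nu_\beta|V_\beta$ and $0\le\operatorname{Tr}(\mathbf VB)\le m$. Equation (7) gives

$$\dot y=-(I+\mu B+O(\mu))\,r+O(1),\qquad r=\mu^{-2}n^{-2}(I+O(\mu))\,y .$$

Since $0\le\mu B\le3I$, it follows that

$$|y(t)|\le x_0e^{-ct/\mu^2}+C\mu^2,\qquad\int_0^t|r|\,dt'\le C(1+t).$$

Consequently $|x-x_0|\le C\mu(1+t)=o(1)$, and $|Z|\le2x_0+o(1)$. Moreover,

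$$M=\mathbf V-\Lambda/n_\Lambda+O(\mu(1+|r|)).$$

During $0\le t\le\mu$, the quantity $\mu\operatorname{Tr}B$ therefore stays below $2+o(1)$.

For $t\ge\mu$ we have $y=O(\mu^2)$ and $\xi=3a+o(1)$. Thus $\mathbf V\le(1/(4d)+o(1))I$, whereas $\Lambda/n_\Lambda\ge I/(2d)$, and $\operatorname{Tr}B$ decays at a fixed exponential rate. None of the bounds (B1) is reached.

At $t=\mu^{-1/2}$,

$$s=3a+o(1),\qquad Z-ze_1=O(\mu^2),\qquad\operatorname{Tr}B\le3\mu^{-1}e^{-c/\sqrt\mu}.$$

Hence $q=O(1)$ and $\Phi=o(1)$, so the state is inside the tube for a suitable $C_1$. By (11), $|q|$ falls below $\theta/2$ in time $o(1)$ and stays there while the state is in the tube. Then $s$ decreases, at a speed of order $\mu$ as long as $s\ge a/2$.

Reaching $s=a+2\sqrt\mu$ takes a time at least $c/\mu$. By (12), $\operatorname{Tr}B$ decreases meanwhile to at most $e^{-c'/\mu}$. Crossing the interval $|s-a|\le2\sqrt\mu$ takes a time $O(\mu^{-1/2})$, which multiplies $\operatorname{Tr}B$ by at most $e^{C/\sqrt\mu}$. Thus $\Phi=o(1)$ throughout, and the flow enters the interior of $\mathcal T$.

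## Appendix C: Invariance under finite steps

Let $\rho\in\mathcal R$, and let $\hat G=G+D$ with $D$ satisfying (14). We write $\mathcal E$ for any term of size $O(\tau(s+\tau+\delta))$, with constants that may depend on $K$. A superscript $+$ denotes a value after the step.

Groups 1–4 see only $\bar\rho$. Group 5 contributes a multiple of $I$ and

$$G^\perp=-\frac K{2n^2}\rho^\perp+O(\|\rho^\perp\|^3).$$

In particular, $\hat G^\perp=O(s^{p+2})$.

The space $\mathcal A$ is closed under $(A_1,A_2,A_3)\mapsto A_1A_2A_3+A_3A_2A_1$. In the expansion of $(I+\tau\hat G)\rho(I+\tau\hat G)$, the terms with exactly one factor from $\mathcal A^\perp$ therefore sum to an element of $\mathcal A^\perp$. Hence $\bar\rho^{\,+}$ differs by $O(\tau s^{2p+4})$ from the result of applying the step with $\bar G+\bar D$ to $\bar\rho$.

The latter step is a smooth function of $\tau$, the generator and $(x,Z,B)$, all of which range over bounded sets. It preserves $B=0$. If $B=0$ and the generator acts as a scalar on the range of $S$, it also fixes $x$ and $Z$. Here $B=O(s^{2p+2})$, and the generator is within $O(s^p)$ of acting in this way, by (14) and because $\dot x,\dot Z=O(s^p)$. Taylor expansion in $\tau$ gives

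$$(x,Z)^+=(x,Z)+\tau(\dot x,\dot Z)+s^p\mathcal E,\qquad B^+=B+\tau\dot B+s^{2p+2}\mathcal E,$$

where dots refer to the unperturbed flow at $\bar\rho$.

The first and second derivatives of $u$ and $q$ with respect to $(x,Z)$ are $O(s^{-p})$ and $O(s^{-p-1})$, respectively. The function $\Phi$ has bounded derivatives in the variables $(u,B/s^{2p+2})$. Thus

$$(u,q,\Phi)^+=(u,q,\Phi)+\tau(\dot u,\dot q,\dot\Phi)+\mathcal E .$$

With $v=\mu^{-2}(1+z)^{-2}$ and $\tau v\le1$, Eq. (13) yields

$$|u^+-u-\tau|\le\tfrac\tau3+\mathcal E,\qquad|q^+|\le(1-\tau v)\theta+\tfrac12\tau v\theta+\mathcal E,\qquad\Phi^+\le1-\tau+\mathcal E .$$

For small $s_1,\delta,\tau_0$, these give the required bounds on $u$, $q$ and $\Phi$. In particular, $s$ decreases and remains positive.

It remains to control $J=\rho^\perp/s^{p+2}$. The same expansion gives

$$J^+=J+\tau\{G_0,J\}-\frac{\tau K}{2n^2}\{\bar\rho,J\}+\mathcal E,$$

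where braces denote the anticommutator and $G_0=\bar G-(\bar G\bar\rho)_{00}I$ is bounded independently of $K$.

Put $S^c=I-S\in\mathcal A$. The positive matrices $S^c\rho S^c$ and $S^c\bar\rho S^c$ have the same trace, which is $O(\|B\|)$. Hence $\|S^cJS^c\|=O(s^p)$. Since $\bar\rho\ge S/2$,

$$\operatorname{Tr}(J\bar\rho J)\ge\tfrac14\big(\|J\|^2-\|S^cJS^c\|^2\big)\ge\tfrac14\|J\|^2-O(s^{2p}).$$

Taking $K$ large gives $\|J^+\|^2\le(1-\tau)\|J\|^2+\mathcal E$. This is at most one for small $s_1,\delta,\tau_0$, so $\rho^+\in\mathcal R$.

## Appendix D: The true state and its estimator

In this appendix states have unit trace. Put $\mathsf q=(\rho_{11}+\rho_{22})/\mu$, and consider $L/\kappa=\int\log\operatorname{Tr}(E\rho)\,dw$ for the exact data.

Group 1 contributes at most $-\mu\mathsf q$. Group 2 contributes at most $-\mu^{-2}(\operatorname{Tr}Y_1\rho)^2/4$. Groups 4 and 5 contribute at most zero.

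For group 3,

$$\operatorname{Tr}(E\rho)\le2|z_*+\zeta|^2+2|\beta|^2\mathsf q.$$

The atoms have $|z_*+\zeta|\le d$ and $|\beta|=1$, and the rest of $\nu_\beta$ has mass $O(\mu^2)$. For small $\mu$, this group therefore contributes at most $C\mu\ell(1+\mathsf q)$, where $C$ depends only on $d$ and $p$.

At $\rho=|0\rangle\langle0|$ only group 3 contributes. Its contribution is at least $-C\mu\ell$, because $|z_*+\zeta|\ge1/2$. Comparing the two values shows that the maximizer satisfies

$$\mathsf q+\tfrac14\mu^{-3}(\operatorname{Tr}Y_1\sigma)^2\le2C\ell(1+\mathsf q).$$

Thus $\mathsf q=O(\ell)$ and $\operatorname{Tr}Y_1\sigma=O(\mu^{3/2})$. Using $|\sigma_{01}|\le\sqrt{\mu\mathsf q}$, we obtain

$$\operatorname{Tr}X\sigma=\frac{2\operatorname{Re}\sigma_{01}-\operatorname{Tr}Y_1\sigma}{2\sqrt\mu}=O(\sqrt\ell+\mu).$$

The constants depend only on $d$ and $p$. Choosing $\ell$ and then $\mu$ small gives $\sigma_{00}\ge1-\eta/2$.

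Finally, let $L_N$ be the empirical log-likelihood, and let $\mathcal C$ be a closed set of states not containing $\sigma$. For $\rho_t=(1-t)\rho+tI/d$,

$$L_N(\rho)\le L_N(\rho_t)-\log(1-t).$$

By upper semicontinuity and uniqueness of the maximizer, there is $c>0$ such that $L(\rho_t)\le L(\sigma)-3c$ for all $\rho\in\mathcal C$ and all small $t$. Fix such a $t>0$ with $-\log(1-t)<c$. The law of large numbers gives $L_N\to L$ at $\sigma$, and uniformly on $\{\rho\ge tI/d\}$. Therefore

$$\sup_{\mathcal C}L_N\le L_N(\sigma)-c$$

with probability tending to one. This proves consistency of the maximum-likelihood estimate. Taking $\mathcal C$ to be the set defined by (2) gives the likelihood gap in part (b).

## References

[1] Z. Hradil, Phys. Rev. A **55**, R1561 (1997).

[2] G. Molina-Terriza, A. Vaziri, J. Řeháček, Z. Hradil and A. Zeilinger, Phys. Rev. Lett. **92**, 167903 (2004); A. I. Lvovsky, J. Opt. B **6**, S556 (2004).

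[3] J. Řeháček, Z. Hradil, E. Knill and A. I. Lvovsky, Phys. Rev. A **75**, 042108 (2007); quant-ph/0611244.

[4] D. S. Gonçalves, M. A. Gomes-Ruggiero and C. Lavor, Quantum Inf. Comput. **14**, 966 (2014).

[5] F. Oberender, arXiv:2508.14549.

[6] C.-M. Lin, H.-C. Cheng and Y.-H. Li, arXiv:2110.00747.

[7] Z. Li, Y. Luo and K. Lyu, arXiv:2012.09839, Theorem 5.10.

[8] S. Ru, B. Li, W. Gao and L. Jiang, arXiv:2609.40203.

[9] P. Sidajaya, C. C. Aw, M. Liu and V. Scarani, arXiv:2608.21309.

[10] S. M. Meerkov, IEEE Trans. Autom. Control **25**, 755 (1980).

[11] D. Davis and D. Drusvyatskiy, Found. Comput. Math. **22**, 561 (2022).

[12] S. Glancy, E. Knill and M. Girard, New J. Phys. **14**, 095017 (2012).
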